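\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathsf{K}}
\newcommand{\dK}{\widehat{\mathsf{K}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\LNES}{\mathsf{L}_{NES}}
\newcommand{\ST}{\mathbb{T}_{NES}}
\newcommand{\SFour}{\mathbb{S}4_{NES}}
\newcommand{\SFive}{\mathbb{S}5_{NES}}
\renewcommand{\phi}{\varphi}

\title{Epistemic Syllogistic: Modalities as Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang extended the syllogistic with terms built from negation and nested
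\textit{de re} knowledge operators. Their main theorem states that three proof systems for
this language are strongly complete over constant-domain T, S4 and S5 models. In this paper,
we give a short, self-contained proof of that theorem for any set of agents, with
\textit{reductio} available in both directions, as it is in their derivations. The worlds of
our model are words of modal operators, so the successors needed for the truth lemma are
obtained by appending a letter. Maximal consistent sets of formulas, existence lemmas and a
preliminary weak completeness argument all become unnecessary. The proof also shows that each
system is strongly complete for a single frame of words.
\end{abstract}

\section{Introduction}
Aristotle's modal syllogistic is best known for the difficulty of interpreting it
(see \cite{Malink}). It can also be approached in the spirit of \textit{natural logic}
\cite{MossNL}, by fixing a modern semantics for a small class of sentences and asking for
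rules that capture all their valid inferences. Following Protin's proposal to put modal
operators inside terms \cite{Protin}, Li and Wang \cite{LW} did this for knowledge. Their
\textit{epistemic syllogistic} covers arguments such as the following, where knowledge is read
\textit{de re}:
\[
\frac{\text{Some $C$ is known by $j$ to be known by $i$ to be $A$}\qquad
      \text{All things known by $i$ to be $A$ are $B$}}
     {\text{Some $C$ is $B$}}
\]

The main result of \cite{LW} is the strong completeness of the systems $\ST$, $\SFour$ and
$\SFive$ for nested multi-agent knowledge (Theorems 32 and 33 there).\footnote{That paper also
discusses a separate system $\mathbb{S}_{EAS}$ for a language without nesting, which we do not
treat.} Its proof, the only one we know of, has two rounds. A first canonical model shows that
individually consistent existential formulas are jointly consistent. This fact is then used to
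find successors in a second canonical model, whose worlds pair a maximal consistent set of
formulas with an infinite sequence of descriptions of objects. Each round needs its own
witness lemma, existence lemma and truth lemma.

We observe that the successors can simply be written down. Up to double negation, a term is a
string of boxes and diamonds applied to one predicate, or the complement of such a term. It
turns out that two successors per agent then supply all the witnesses: one where $A$ holds of
just the things \textit{known} to be $A$, and one where it holds of all the things that
\textit{might} be $A$. We name these worlds $\K_i$ and $\dK_i$, and iterate. Thus a world is a
word $\sigma$, and an object is $A$ at $\sigma$ when it is $\sigma A$ at the actual world.
Objects now have to be described at the actual world only, which is a problem of non-modal
syllogistic, solved by Moss \cite{Moss}.

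Section~\ref{sec.pre} recalls the language and the proof systems and derives the few rules we
need. Section~\ref{sec.comp} proves completeness for the three systems together, without
assuming any result of \cite{LW} or \cite{Moss}. Section~\ref{sec.conc} notes some
by-products.

\section{Preliminaries}\label{sec.pre}
The definitions of the language, the semantics and the systems come from \cite[Section 4]{LW}.

\begin{definition}[Language $\LNES$]
Let $U$ be a countable set of predicates and $I$ a set of agents. Formulas and terms are given
by
\[
\phi::=\All(g,g)\mid\Some(g,g),\qquad g::=A\mid\K_i g\mid\neg g\qquad(A\in U,\ i\in I).
\]
We abbreviate $\dK_i g:=\neg\K_i\neg g$, $\neg\All(g,h):=\Some(g,\neg h)$ and
$\neg\Some(g,h):=\All(g,\neg h)$.
\end{definition}

\begin{definition}[Semantics for $\LNES$]
A model $\M=(W,\{R_i\}_{i\in I},D,\rho)$ consists of a Kripke frame, a non-empty domain $D$,
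and a set $\rho_w(A)\subseteq D$ for each $w\in W$ and $A\in U$. Terms are interpreted by
\[
\rho^+_w(A)=\rho_w(A),\qquad \rho^+_w(\neg g)=D-\rho^+_w(g),\qquad
\rho^+_w(\K_i g)=\bigcap_{wR_iv}\rho^+_v(g),
\]
whence $\rho^+_w(\dK_i g)=\bigcup_{wR_iv}\rho^+_v(g)$. Formulas are interpreted by
\[
\begin{array}{|lcl|}
\hline
\M,w\models\All(g,h)&\iff&\rho^+_w(g)\subseteq\rho^+_w(h)\\
\M,w\models\Some(g,h)&\iff&\rho^+_w(g)\cap\rho^+_w(h)\neq\emptyset\\
\hline
\end{array}
\]
We speak of a T, S4 or S5 frame (or model) when every $R_i$ is reflexive, a preorder, or an
equivalence relation, respectively.
\end{definition}

The system $\ST$ has the following axioms and rules. The rule K applies to theorems only.
\[
\renewcommand{\arraystretch}{2.5}
\begin{array}{|c|}
\hline
\All(g,g)\qquad\All(g,\neg\neg g)\qquad\All(\neg\neg g,g)\qquad\All(\K_i g,g)\\
\dfrac{\All(g,h)\quad\All(h,t)}{\All(g,t)}\ \text{Barbara}\qquad
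\dfrac{\Some(g,h)}{\Some(h,g)}\ \text{Conversion}\qquad
\dfrac{\Some(g,h)}{\Some(g,g)}\ \text{Existence}\\
\dfrac{\All(g,\neg g)}{\Some(\neg g,\neg g)}\ \text{Non-emptiness}\qquad
\dfrac{\vdash\All(g,h)}{\vdash\All(\K_i g,\K_i h)}\ \text{K}\\
\dfrac{\Sigma,\phi\vdash\psi\quad\Sigma,\phi\vdash\neg\psi}{\Sigma\vdash\neg\phi}\
\text{RAA}_1\qquad
\dfrac{\Sigma,\neg\phi\vdash\psi\quad\Sigma,\neg\phi\vdash\neg\psi}{\Sigma\vdash\phi}\
\text{RAA}_2\\[8pt]
\hline
\end{array}
\]
Adding $\All(\K_i g,\K_i\K_i g)$ gives $\SFour$, and further adding
$\All(\neg\K_i g,\K_i\neg\K_i g)$ gives $\SFive$. A set of formulas is \textit{consistent} if
it derives no pair $\psi,\neg\psi$.

\begin{remark}\label{rem.raa}
The table for $\ST$ in \cite{LW} displays only $\text{RAA}_1$, but $\text{RAA}_2$ is used
under the same name in Proposition 14 there, to derive the rule Darii: from $\Some(g,h)$ and
$\All(h,t)$ infer $\Some(g,t)$. This reading is needed. Without $\text{RAA}_2$, only
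Conversion can conclude an existential formula whose terms are two distinct predicates, so the
valid rule Darii would be underivable. Conversely, $\text{RAA}_2$ adds nothing once Darii is
available: $\text{RAA}_1$ yields $\neg\neg\phi$, and Barbara or Darii removes the double
negation from its second term. We use $\text{RAA}_2$ only in the last sentence of the proof of
Theorem~\ref{thm.main}.
\end{remark}

From now on, $\vdash$ refers to any one of the three systems, and $\Sigma\models\phi$ means
that $\phi$ holds at each pointed model of the corresponding class at which $\Sigma$ holds.

\begin{proposition}[Soundness]
If $\Sigma\vdash\phi$, then $\Sigma\models\phi$.
\end{proposition}
\begin{proof}
By induction on derivations. The three modal axioms hold by reflexivity, transitivity and the
Euclidean property, respectively. Non-emptiness holds as $D\neq\emptyset$, and the RAA rules
hold as $\neg\phi$ is true exactly when $\phi$ is false. The premise of K is an inclusion true
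at all worlds, and we intersect it over the successors of a world. The other cases are
elementary facts about sets.
\end{proof}

It is convenient to treat derivability as an order on terms. Write
\[
g\le_\Sigma h\ \text{ for }\ \Sigma\vdash\All(g,h),\qquad\qquad
g\perp_\Sigma h\ \text{ for }\ g\le_\Sigma\neg h.
\]
Thus $\le_\Sigma$ is a preorder, and $g\perp_\Sigma h$ says precisely that
$\Sigma\vdash\neg\Some(g,h)$. We omit the subscript when $\Sigma=\emptyset$, and write
$g\equiv h$ for $g\le h\le g$. Of course, $g\le h$ implies $g\le_\Sigma h$.

\begin{proposition}\label{prop.rules}
For all $\Sigma$ and all terms $g,h$:
\begin{enumerate}
\item[(a)] If $g\perp_\Sigma h$, then $h\perp_\Sigma g$.
\item[(b)] If $g\perp_\Sigma g$, then $g\perp_\Sigma h$.
\item[(c)] If $g\le h$, then $\neg h\le\neg g$, $\K_i g\le\K_i h$ and $\dK_i g\le\dK_i h$.
\end{enumerate}
\end{proposition}
\begin{proof}
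For (a), assume $\Some(h,g)$ and apply Conversion and $\text{RAA}_1$. For (b), assume
$\Some(g,h)$ and apply Existence and $\text{RAA}_1$. For (c), $g\le h\le\neg\neg h$ gives
$g\perp\neg h$, so $\neg h\perp g$ by (a), which is the first claim. The second is the rule K,
and the third follows from the first two.
\end{proof}

Each modal axiom comes with its dual.

\begin{proposition}\label{prop.dual}
For all terms $g$:
\begin{enumerate}
\item[(T)] $\K_i g\le g\le\dK_i g$.
\item[(4)] In $\SFour$ and $\SFive$, $\K_i g\le\K_i\K_i g$ and $\dK_i\dK_i g\le\dK_i g$.
\item[(5)] In $\SFive$, $\dK_i g\le\K_i\dK_i g$ and $\dK_i\K_i g\le\K_i g$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each item, the first inequality is an instance of the axiom. For the second, apply
contraposition (Proposition~\ref{prop.rules}(c)) to, respectively,
\[
\K_i\neg g\le\neg g,\qquad
\K_i\neg g\le\K_i\K_i\neg g\le\K_i\neg\neg\K_i\neg g,\qquad
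\neg\K_i g\le\K_i\neg\K_i g,
\]
and cancel the resulting outer double negation in the first and third cases.
\end{proof}

\section{Completeness}\label{sec.comp}
Fix a consistent set $\Sigma$. We build its model from two independent parts: a domain, for
which the modal operators play no role, and a frame, for which $\Sigma$ plays no role.

The first part is not new. Our types are the \textit{points} of Moss \cite{Moss}, on which the
types of \cite{LW} are also based, and Lemma~\ref{lem.rep} is a version of the representation
theorem for orthoposets used in \cite{Moss} (see also \cite{CHS}). The simplification comes
from the second part. It has a precursor in Appendix A of \cite{LW}, where the actual world is
given one successor with small extensions and one with large extensions, for a single agent
and without nesting. Taking words as worlds makes this idea work at every
depth.\footnote{Words of modal operators are a familiar tool elsewhere. Implications between
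them are related to word rewriting by Chagrov and Shehtman \cite{CS}, for boxes and by
semantic means, and by Beklemishev \cite{Bek}, for diamonds.}

\subsection{Types as Objects}
An object is identified with the collection of terms that actually apply to it.

\begin{definition}[Type]
A set of terms is \emph{possible} if it contains no $g,h$, equal or distinct, with
$g\perp_\Sigma h$. A \emph{type} is a maximal possible set. Let $D$ be the set of all types,
and let $|g|=\{\X\in D\mid g\in\X\}$.
\end{definition}

The union of a chain of possible sets is possible, so by Zorn's Lemma every possible set
extends to a type. Since $\emptyset$ is possible, $D\neq\emptyset$.

\begin{lemma}[Representation Lemma]\label{lem.rep}
For all terms $g,h$:
\begin{enumerate}
\item[(a)] $|\neg g|=D-|g|$.
\item[(b)] If $g\le_\Sigma h$, then $|g|\subseteq|h|$.
\item[(c)] If $\Sigma\nvdash\neg\Some(g,h)$, then $|g|\cap|h|\neq\emptyset$.
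\end{enumerate}
\end{lemma}
\begin{proof}
We use the symmetry of $\perp_\Sigma$ freely.

(a) Let $\X$ be a type. Since $\neg g\perp_\Sigma g$, it contains at most one of $g,\neg g$.
Suppose it contains neither.

First, $\X\neq\emptyset$. Otherwise maximality gives $g\perp_\Sigma g$ and
$\neg g\perp_\Sigma\neg g$. The former yields $\Sigma\vdash\Some(\neg g,\neg g)$ by
Non-emptiness, and the latter says $\Sigma\vdash\neg\Some(\neg g,\neg g)$, contradicting
consistency.

Next, for each term $t\notin\X$ there is $a\in\X$ with $a\perp_\Sigma t$. Indeed, by
maximality either this holds or $t\perp_\Sigma t$, and in the latter case any $a\in\X$ will do
by Proposition~\ref{prop.rules}(b). Taking $t=g$ and $t=\neg g$, we obtain $a,b\in\X$ with
$a\le_\Sigma\neg g\le_\Sigma\neg b$. So $a\perp_\Sigma b$, although $\X$ is possible.

(b) We have $g\le_\Sigma h\le\neg\neg h$, so $g\perp_\Sigma\neg h$ and
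$|g|\cap|\neg h|=\emptyset$. Now apply (a).

(c) By Proposition~\ref{prop.rules}(a,b), each of $h\perp_\Sigma g$, $g\perp_\Sigma g$ and
$h\perp_\Sigma h$ implies $g\perp_\Sigma h$, which fails by assumption. Hence $\{g,h\}$ is
possible and extends to a type.
\end{proof}

\subsection{Modalities as Worlds}
A \textit{modality} is a finite word over the letters $\K_i,\dK_i$ ($i\in I$). The empty word
is $\varepsilon$, and $\sigma g$ is the term obtained by prefixing the modality $\sigma$ to
$g$. By Proposition~\ref{prop.rules}(c), modalities are monotone:
\begin{equation}\label{eq.mon}
g\le h\quad\text{implies}\quad\sigma g\le\sigma h.\tag{Mon}
\end{equation}

\begin{lemma}[Normal Form]\label{lem.nf}
For every term $g$ there are a modality $\mu$ and a predicate $A$ such that $g\equiv\mu A$ or
$g\equiv\neg\mu A$.
\end{lemma}
\begin{proof}
By induction on $g$, starting from $A=\varepsilon A$. Both $\neg$ and $\K_i$ preserve $\equiv$
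by Proposition~\ref{prop.rules}(c). Applied to $\mu A$, they give terms of the required form.
Applied to $\neg\mu A$, they give $\neg\neg\mu A\equiv\mu A$ and
$\K_i\neg\mu A\equiv\neg\neg\K_i\neg\mu A=\neg\dK_i\mu A$.
\end{proof}

We let a modality $\sigma$ see everything that lies provably between $\sigma\K_i$ and
$\sigma\dK_i$.

\begin{definition}[Canonical Frame]
The frame $\F=(W,\{R_i\}_{i\in I})$ of the given system has the modalities as its worlds, and
\[
\sigma R_i\tau\quad\iff\quad
\sigma\K_i g\ \le\ \tau g\ \le\ \sigma\dK_i g\ \text{ for every term }g.
\]
\end{definition}

\begin{lemma}[Frame Lemma]\label{lem.frame}
The worlds $\sigma\K_i$, $\sigma$ and $\sigma\dK_i$ are $R_i$-successors of $\sigma$.
Moreover, $\F$ is a T, S4 or S5 frame when the system is $\ST$, $\SFour$ or $\SFive$,
respectively.
\end{lemma}
\begin{proof}
We use Proposition~\ref{prop.dual} and \eqref{eq.mon}. By (T),
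$\sigma\K_i g\le\sigma g\le\sigma\dK_i g$ for all $g$. This gives the first claim, and with it
reflexivity. Given (4), if $\sigma R_i\tau$ and $\tau R_i\pi$, then for all $g$,
\[
\sigma\K_i g\le\sigma\K_i\K_i g\le\tau\K_i g\le\pi g
\le\tau\dK_i g\le\sigma\dK_i\dK_i g\le\sigma\dK_i g,
\]
so $\sigma R_i\pi$, and $R_i$ is transitive. Given (5), if $\sigma R_i\tau$ and
$\sigma R_i\pi$, then for all $g$,
\[
\tau\K_i g\le\sigma\dK_i\K_i g\le\sigma\K_i g\le\pi g
\le\sigma\dK_i g\le\sigma\K_i\dK_i g\le\tau\dK_i g,
\]
so $\tau R_i\pi$. Being reflexive and Euclidean, $R_i$ is then an equivalence relation.
\end{proof}

\subsection{Strong Completeness}
It remains to put the two parts together.

\begin{definition}[Canonical Model]
The model $\M_\Sigma$ has frame $\F$, domain $D$, and interpretation
\[
\rho_\sigma(A)=|\sigma A|.
\]
\end{definition}

\begin{lemma}[Truth Lemma]\label{lem.truth}
In $\M_\Sigma$, $\rho^+_\varepsilon(g)=|g|$ for every term $g$.
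\end{lemma}
\begin{proof}
We first show, by induction on the length of the modality $\mu$, that
\[
\rho^+_\sigma(\mu A)=|\sigma\mu A|\quad\text{for all }\sigma\in W\text{ and }A\in U.
\]
For $\mu=\varepsilon$ this is the definition. Assume it for $\mu$, and put $p=\mu A$. Whenever
$\sigma R_i\tau$, the definition of $R_i$ and Lemma~\ref{lem.rep}(b) give
\[
|\sigma\K_i p|\ \subseteq\ |\tau p|\ \subseteq\ |\sigma\dK_i p|.
\]
Both bounds are attained, since $\tau=\sigma\K_i$ and $\tau=\sigma\dK_i$ are successors of
$\sigma$ by Lemma~\ref{lem.frame}. Therefore
\[
\rho^+_\sigma(\K_i p)=\bigcap_{\sigma R_i\tau}|\tau p|=|\sigma\K_i p|,\qquad
\rho^+_\sigma(\dK_i p)=\bigcup_{\sigma R_i\tau}|\tau p|=|\sigma\dK_i p|,
\]
which completes the induction.

Taking $\sigma=\varepsilon$ proves the lemma for the terms $\mu A$, and
Lemma~\ref{lem.rep}(a) extends it to the terms $\neg\mu A$. Finally, if $g\equiv h$, then
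$\rho^+_\varepsilon(g)=\rho^+_\varepsilon(h)$ by soundness and Lemma~\ref{lem.frame}, and
$|g|=|h|$ by Lemma~\ref{lem.rep}(b). So Lemma~\ref{lem.nf} covers all terms.
\end{proof}

\begin{theorem}[Strong Completeness]\label{thm.main}
The systems $\ST$, $\SFour$ and $\SFive$ of Section~\ref{sec.pre} are strongly complete
w.r.t.\ constant-domain T, S4 and S5 models, respectively: $\Sigma\models\phi$ implies
$\Sigma\vdash\phi$ for every set of formulas $\Sigma$ and every formula $\phi$. Moreover,
every consistent set is satisfiable at the world $\varepsilon$ of the canonical frame of the
system.
\end{theorem}
\begin{proof}
Let $\Sigma$ be consistent. By Lemma~\ref{lem.frame}, $\M_\Sigma$ belongs to the right class.
If $\All(g,h)\in\Sigma$, then $|g|\subseteq|h|$ by Lemma~\ref{lem.rep}(b). If
$\Some(g,h)\in\Sigma$, then $|g|\cap|h|\neq\emptyset$ by consistency and
Lemma~\ref{lem.rep}(c). Hence $\M_\Sigma,\varepsilon\models\Sigma$ by Lemma~\ref{lem.truth}.

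Now let $\Sigma$ be arbitrary and suppose $\Sigma\models\phi$. Then $\Sigma\cup\{\neg\phi\}$
is unsatisfiable in the class, hence inconsistent by the above. By $\text{RAA}_2$,
$\Sigma\vdash\phi$.
\end{proof}

\section{Conclusions and future work}\label{sec.conc}
We have obtained strong completeness for the syllogistic with nested knowledge from one
non-modal representation lemma and an induction on words. The intermediate result for which
\cite{LW} builds its first model (Lemma 23 there) is now a by-product: by
Lemmas~\ref{lem.rep}(c) and~\ref{lem.truth}, the single pointed model
$\M_\emptyset,\varepsilon$ satisfies every existential formula whose negation is not a
theorem.

Apart from reflexivity, the axiom $\All(\K_i g,g)$ served only to make $\sigma\K_i$ and
$\sigma\dK_i$ successors of $\sigma$, and for this $\All(\K_i g,\dK_i g)$ is enough. With that
axiom in its place, the same proof gives the completeness results for belief over serial and
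KD45 models that are announced in the conclusion of \cite{LW}. Our frame is always serial, so
the construction would have to be changed for logics that allow worlds without successors. It
also relies on each term containing a single predicate, and we leave open how much of it
survives when terms can be conjoined.

\end{document}
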